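# Which Uncertainty Sets Make Robust Recourse Tractable? Counting Vertices and Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage robust linear programs are hard in general and easy when the uncertainty set has few vertices. We prove that there are no other easy polytopes. For every polytope with $V$ vertices that is described by $f$ inequalities, we construct a recourse system of size $O(f^4)$ whose linear reformulations all need at least $V^{1-1/\log f}/(8f^2)-1$ inequalities. Vertex enumeration is therefore essentially optimal on each individual polytope. A family of uncertainty sets admits polynomial-size linear or semidefinite reformulations of all recourse systems if and only if it has polynomially many vertices. Under the non-uniform exponential time hypothesis, the same criterion governs arbitrary polynomial-size circuits. The proofs rest on one structural fact: through linear recourse, every polytope simulates a cube with nearly as many vertices. We obtain corresponding classifications for two further models. In sample robust optimization, the deciding quantity is the largest number of edges at a vertex. Here we give a conservative approximation that is asymptotically optimal on every polytope, and we show that its size is essentially the best possible. In multistage problems with a fixed horizon, the deciding quantity is the size of a canonical scenario tree, which can be exponential even for a simplex.

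## 1. Introduction

In a two-stage robust linear program, a decision maker fixes a first-stage decision, observes a parameter from an uncertainty set, and then solves a linear recourse problem (Ben-Tal et al., 2004). The recourse problem comes from the application, whereas the uncertainty set is largely a modeling choice. It is therefore important to know which sets lead to tractable problems.

A polytope with few vertices is always tractable, because one copy of the recourse problem per vertex suffices. The general problem is coNP-complete (see Poss et al., 2026), and hardness is known for particular families, such as budgeted sets (Feige et al., 2007) and hose polytopes (Chekuri et al., 2007). These reductions use the special structure of the family. They leave open whether some other family with many vertices is tractable for all recourse problems.

Complete geometric characterizations are available for one method, namely affine decision rules. Such rules are exact for all recourse problems precisely on simplices (Bertsimas and Goyal, 2012; Leclère, 2026). A local version of the question arises in sample robust optimization, which protects against a small neighborhood of each data point. Bertsimas et al. (2022) use one affine rule per neighborhood and prove asymptotic optimality under a local feasibility condition. Dai and Ho (2026) show that this condition is automatic exactly when the support is simple, that is, when the number of edges at each vertex equals the dimension. These results say when affine rules fail. They do not say whether a different method of comparable size could succeed.

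We answer this question for every polytope. Our main structural result is that linear recourse constraints can identify the vertex of the uncertainty set that has been realized, and can then evaluate any Boolean circuit on its label. As a consequence, every problem on a cube can be transferred to any polytope with slightly more vertices. Apart from the size of its description, the only feature of a polytope that matters for worst-case complexity is its number of vertices.

The proofs use products from lift-and-project methods (Balas, 1979; Sherali and Adams, 1990), the linear encoding of circuits (see Yannakakis, 1991), and hashing with random shifts (Carter and Wegman, 1979; Lautemann, 1983). For lower bounds on the cube, we adapt the counting argument of Kaibel and Weltge (2015) and apply a theorem of Lee et al. (2015). That literature exhibits particular polytopes without small formulations, including nearly extremal ones (Kwan et al., 2022). Here the polytope is arbitrary and has a small formulation, and only the recourse system is ours to choose.

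Our contributions are the following.

1. We prove that every polytope with $V$ vertices and $f$ inequalities simulates a cube of dimension $\log V-\log f-O(1)$ using $O(f^2)$ recourse constraints (Theorem 1).

2. We show that the vertex formulation is essentially optimal on every polytope (Theorem 2), and we classify the tractable families of uncertainty sets (Corollary 2). The statements on linear and semidefinite formulations need no complexity assumption.

3. We give a conservative approximation of sample robust optimization that is asymptotically optimal on every polytope, simple or not (Theorem 3). Its size is linear in the largest number of edges at a vertex, and this dependence is essentially unavoidable (Theorem 4). It has polynomial size on all budgeted sets studied by Dai and Ho (2026).

4. We associate an exact finite scenario tree with every polytope of multistage uncertainty. For a fixed horizon, its number of leaves determines tractability (Theorem 5).

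Section 2 sets up the models. Sections 3, 4 and 5 treat two-stage robust, sample robust and multistage problems, and Section 6 concludes. The proofs of the theorems are in the appendices.

**Notation.** We write $[k]=\{1,\dots,k\}$ and denote the all-ones vector by $e$. Logarithms have base two, and constants in $O(\cdot)$ are absolute. For a convex set $S$, the extension complexity $\operatorname{xc}(S)$ is the least number of inequalities in a system of linear equations and inequalities whose solution set projects onto $S$. The quantity $\operatorname{sxc}(S)$ is defined in the same way, with the order of one linear matrix inequality in place of the number of inequalities. Thus $\operatorname{sxc}(S)\le\operatorname{xc}(S)$.

## 2. Preliminaries and the Central Question

Throughout, $\Xi\subset\mathbb R^d$ is a nonempty polytope. A *description of size $f\ge2$* is a representation
$$
\Xi=\Pi\,\Omega,\qquad \Omega=\{\omega: G\omega\ge g\},
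$$
where $\Omega$ is bounded, $G$ has at most $f$ rows, and $\Pi$ is a coordinate projection. Boundedness implies that $\omega$ has fewer than $f$ coordinates, so $d<f$. Allowing a projection covers sets such as the $\ell_1$ ball, which have exponentially many facets. We write $V(\Xi)$ for the number of vertices of $\Xi$ and $L(\Xi)$ for the largest number of edges incident to one vertex.

A *recourse system* is a system
$$
Tx+Wy\ge h(\xi),\qquad h(\xi)=h_0-H\xi. \tag{1}
$$
Its *size* $m$ is the total number of its constraints and decision variables. The recourse cost and the robust feasible set are
$$
Q(x,\xi)=\min_y\{q^\top y:\text{(1) holds}\},\qquad X=\{x: Q(x,\xi)<\infty\ \ \forall\xi\in\Xi\}.
$$
Following Dai and Ho (2026), we call the system *globally feasible* at $x$ if $x\in X$. The two-stage robust problem minimizes $c^\top x+\max_{\xi\in\Xi}Q(x,\xi)$. After adding an epigraph variable, it is a linear program over a set of the form $X$. Since $Q$ is convex, only the vertices of $\Xi$ matter, and
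$$
\operatorname{xc}(X)\le m\,V(\Xi). \tag{2}
$$

In the data-driven setting, $\xi^1,\xi^2,\dots$ are independent samples from an unknown distribution $\mathbb P$ on $\Xi$, and the goal is to solve
$$
v^*=\min_x\ c^\top x+\mathbb E[Q(x,\tilde\xi)]. \tag{3}
$$
Let $U(\hat\xi,\epsilon)=\{\zeta\in\Xi:\|\zeta-\hat\xi\|\le\epsilon\}$. Sample robust optimization minimizes
$$
J^{\rm SRO}_{N,\epsilon}(x)=c^\top x+\frac1N\sum_{i=1}^N\ \sup_{\zeta\in U(\xi^i,\epsilon)}Q(x,\zeta)
$$
with $\epsilon=\epsilon_N$. The multi-policy approximation $J^{\rm MP}_{N,\epsilon}$ restricts the recourse decision to be affine on each neighborhood. We use the following assumptions, with the labels of Dai and Ho (2026).

- **A1.** The radii $\epsilon_N>0$ tend to zero.
- **A2.** The value $v^*$ is finite.
- **A3.** The optimal set of (3) is nonempty and bounded.
- **A4a.** The set $X$ is nonempty.

Bertsimas et al. (2022) prove that the multi-policy approximation is asymptotically optimal under one more assumption, A4b. It requires some $x\in X$ to admit a feasible affine recourse rule near every vertex. Dai and Ho (2026) prove that A4a always implies A4b if and only if $\Xi$ is simple. We remove the restriction to affine rules.

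> **Central Question.** On which polytopes does every recourse system admit a small exact reformulation of the robust problem? On which polytopes does every recourse system admit a small, conservative and asymptotically optimal approximation of the sample robust problem?

## 3. A Geometric Characterization via the Number of Vertices

This section shows that (2) cannot be substantially improved on any polytope. The theorems are proved in Appendix A.

### 3.1 Every Polytope Simulates a Cube

**Theorem 1.** *Let $\Xi$ have a description of size $f$, and let the integer $k\ge1$ satisfy $4f2^k\le V(\Xi)$. There exist a surjection $\varphi$ from the vertices of $\Xi$ onto $\{0,1\}^k$ and a system of $O(f^2)$ linear constraints, in $\xi$, a vector $u\in\mathbb R^k$ and $O(f^2)$ auxiliary variables, with the following property. If $\xi$ is a vertex of $\Xi$, then the system is feasible and all its solutions satisfy $u=\varphi(\xi)$.*

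*If the description is rational, the system can be chosen with encoding length polynomial in that of the description.*

The starting point is the pair of linear constraints $o\in\lambda\Xi$ and $\xi-o\in(1-\lambda)\Xi$. At a vertex $\xi$, they force $o=\lambda\xi$. Hence, in the only scenarios that matter, linear recourse can multiply a decision by the uncertain parameter. Such products let us force recourse variables to be binary and to record the active constraints. A small circuit then compresses this record to $k$ bits.

**Corollary 1.** *Let $k$ be as in Theorem 1. For every recourse problem of size $m$ on $[0,1]^k$ with cost $Q$, there is a recourse problem of size $m+O(f^2)$ on $\Xi$ with cost $Q'$ such that*
$$
\max_{\xi\in\Xi}Q'(x,\xi)=\max_{u\in[0,1]^k}Q(x,u)\qquad\forall x.
$$
*In particular, the two problems have the same robust feasible set.*

*Proof.* Treat $u$ as a recourse variable and append the system of Theorem 1. Then $Q'(x,v)=Q(x,\varphi(v))$ at every vertex $v$. Both maxima are attained at vertices, and $\varphi$ is onto. ∎

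### 3.2 Lower Bounds for an Arbitrary Polytope

Corollary 1 transfers lower bounds from the cube to all polytopes.

**Theorem 2.** *Let $\Xi$ have a description of size $f$, and let $V=V(\Xi)$.*

*(i) Some recourse system of size $O(f^4)$ on $\Xi$ has a bounded robust feasible set with*
$$
\operatorname{xc}(X)\ge\frac{V^{1-1/\log f}}{8f^2}-1.
$$

*(ii) For every odd $t\ge3$ there is $c_t>0$, depending only on $t$, such that the following holds. If $V\ge(2f)^{t+2}$, then some recourse system of size $O(f^4)$ on $\Xi$ has a bounded robust feasible set with*
$$
\operatorname{sxc}(X)\ge c_t\,(f/\log f)^{(t-1)/4}-1.
$$

*(iii) Let the description be rational and $4f2^k\le V$. Given the system of Theorem 1, every 3-CNF formula in $k$ variables can be converted in polynomial time into a globally feasible recourse problem on $\Xi$ without first-stage variables. Its worst-case cost is $1$ if the formula is satisfiable and $0$ otherwise.*

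As $f\to\infty$, part (i) matches (2) up to a factor $V^{o(1)}$ and a polynomial in $f$. The bound applies even to formulations tailored to the recourse system, with arbitrary real coefficients. The gap in part (iii) shows that approximating the worst-case cost within any multiplicative factor already decides satisfiability.

A recent preprint (OpenAI, 2026) gives an exponential semidefinite lower bound for matchings. Combined with Corollary 1, it strengthens part (ii) to $(V/f)^{\Omega(1)}$ for large $V/f$; see Remark A.1. None of our theorems depends on that preprint.

### 3.3 Exact Characterization

A *family* is a sequence $(\Xi_n)$ in which $\Xi_n$ has a rational description of encoding length at most $n$. We use the following non-uniform version of the exponential time hypothesis (ETH) of Impagliazzo and Paturi (2001). For some $\delta>0$ and all large $k$, every Boolean circuit deciding satisfiability of 3-CNF formulas in $k$ variables has at least $2^{\delta k}$ gates.

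**Corollary 2.** *For every family $(\Xi_n)$, the following are equivalent.*

*(i) $V(\Xi_n)$ is bounded by a polynomial in $n$.*

*(ii) $\operatorname{xc}(X)$ is bounded by a polynomial in $n$ and $m$ for all recourse systems of size $m$ on $\Xi_n$.*

*(iii) The same holds for $\operatorname{sxc}(X)$.*

*Under non-uniform ETH, these conditions are also equivalent to the following.*

*(iv) Global feasibility of a rational recourse system on $\Xi_n$ at a given $x$ is decided by circuits of size polynomial in $n$ and the length of the input.*

*Proof.* By (2), condition (i) implies (ii), which implies (iii). Condition (i) also implies (iv), since a circuit can store the vertices and solve one linear program for each.

Suppose that (i) fails, and take $f=n$. For every $t$, infinitely many $n$ satisfy $V(\Xi_n)\ge(2n)^{t+2}$. Theorem 2(ii) then contradicts (iii) once $t$ is large. For the same $n$, the integer $k=\lfloor\log(V(\Xi_n)/4n)\rfloor$ lies between $t\log n$ and $n$. Apply Theorem 2(iii) and add the constraint that the cost is at most zero. Under (iv), this gives satisfiability circuits of size $n^C\le2^{Ck/t}$, where $C$ does not depend on $t$. Taking $t>C/\delta$ contradicts non-uniform ETH. ∎

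## 4. Sample Robust Optimization and the Number of Edges

Sample robust optimization sees only small neighborhoods in $\Xi$. We show that $L(\Xi)$ then takes the role of $V(\Xi)$. The theorems are proved in Appendix B.

### 4.1 Sufficiency: An Edge-Lifted Approximation

Write each sample $\xi^i$ as a convex combination of at most $d+1$ vertices, and let $v^i$ be a vertex of largest weight. Let the columns of $E^i$ be the directions of the edges at $v^i$. As in Dai and Ho (2026), we regard these directions as given. They generate the tangent cone at $v^i$, so the set
$$
A^i=\{\alpha\ge0:\ v^i+E^i\alpha\in U(\xi^i,\epsilon)\}
$$
maps onto $U(\xi^i,\epsilon)$. We use policies that are affine in $\alpha$:
$$
\begin{aligned}
J^{\rm E}_{N,\epsilon}(x)=\inf_{(y^i,Y^i)_{i\in[N]}}\quad& c^\top x+\frac1N\sum_{i=1}^N\sup_{\alpha\in A^i}q^\top(y^i+Y^i\alpha)\\
\text{s.t.}\quad& Tx+W(y^i+Y^i\alpha)\ge h(v^i+E^i\alpha)\quad\forall\alpha\in A^i,\ i\in[N].
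\end{aligned}\tag{4}
$$
These are lifted decision rules in the sense of Chen and Zhang (2009), with a lifting chosen separately for each sample.

For the $\ell_1$ and $\ell_\infty$ norms, $A^i$ has a description of size $O(f+L(\Xi))$. Linear programming duality therefore turns (4) into a linear program with $O(m(f+L(\Xi)))$ variables and constraints per sample. The Euclidean norm gives a second-order cone program. On a simple polytope, $\alpha$ is an affine function of $\xi$, and (4) is the multi-policy approximation.

**Theorem 3.** *For every polytope $\Xi$ and every norm, there are constants $\kappa,\epsilon_0>0$ such that*
$$
J^{\rm SRO}_{N,\epsilon}(x)\le J^{\rm E}_{N,\epsilon}(x)\le\min\bigl\{J^{\rm MP}_{N,\epsilon}(x),\,J^{\rm SRO}_{N,\kappa\epsilon}(x)\bigr\} \tag{5}
$$
*for all recourse problems, all data sets, all $x$ and all $\epsilon\in(0,\epsilon_0]$. Under A1–A3 and A4a, almost surely, $\inf_xJ^{\rm E}_{N,\epsilon_N}(x)\to v^*$ and every accumulation point of a sequence of minimizers is optimal for (3).*

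Thus (4) needs neither simpleness nor A4b. In particular, it converges on the counterexample of Dai and Ho (2026).

### 4.2 Necessity and Exact Characterization

We now show that the dependence on $L(\Xi)$ is not a defect of (4).

**Definition 1.** A *conservative scheme* on $\Xi$ assigns to every $W$, $q$, center $\hat\xi\in\Xi$ and radius $\epsilon>0$ a convex set $S(W,q,\hat\xi,\epsilon)$ of triples $(b,H,\theta)$. Each of these triples must satisfy
$$
\min_y\{q^\top y: Wy+H\zeta\ge b\}\le\theta\qquad\forall\zeta\in U(\hat\xi,\epsilon).
$$
The scheme is *asymptotically optimal* if, under A1–A3 and A4a, the value of
$$
\inf_{x,\theta}\Bigl\{c^\top x+\frac1N\sum_{i=1}^N\theta_i:\ (h_0-Tx,H,\theta_i)\in S(W,q,\xi^i,\epsilon_N)\ \ \forall i\in[N]\Bigr\} \tag{6}
$$
converges to $v^*$ almost surely.

Every approximation by a linear space of decision rules chosen independently of $(b,H)$ is a conservative scheme. This includes affine, lifted and polynomial rules, as well as piecewise affine rules on a prescribed partition. Sample average approximation is not conservative, since it gives no guarantee on the neighborhoods.

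**Theorem 4.** *Let $\Xi$ have a description of size $f$, and let $\zeta_0$ be a vertex with $L=L(\Xi)$ incident edges. There is a matrix $W$ with $O(f^4)$ rows and columns such that, for every asymptotically optimal conservative scheme and all radii satisfying A1,*
$$
\operatorname{xc}\bigl(S(W,0,\zeta_0,\epsilon_N)\bigr)\ge\frac{L^{1-1/\log f}}{8f^2}-1\qquad\text{for all large }N.
$$
*If $t\ge3$ is odd and $L\ge(2f)^{t+2}$, the same statement holds for $\operatorname{sxc}$ with the bound of Theorem 2(ii).*

**Corollary 3.** *Consider a family $(\Xi_n)$ with the $\ell_1$ or $\ell_\infty$ norm. The following are equivalent.*

*(i) $L(\Xi_n)$ is bounded by a polynomial in $n$.*

*(ii) There are asymptotically optimal conservative schemes on the $\Xi_n$ whose sets have $\operatorname{xc}$ bounded by a polynomial in $n$ and the dimensions of $W$, uniformly in the center and the radius.*

*(iii) The same holds for $\operatorname{sxc}$.*

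*Proof.* Theorem 3 shows that (i) implies (ii), which implies (iii). If (i) fails, Theorem 4 with large $t$ contradicts (iii), as in Corollary 2. ∎

### 4.3 Budgeted and Hose Uncertainty Sets

The two criteria differ on familiar sets. The budgeted sets
$$
\{\xi:0\le\xi\le e,\ e^\top\xi\le\Gamma\}\qquad\text{and}\qquad\{\xi:\|\xi\|_\infty\le1,\ \|\xi\|_1\le\Gamma\}
$$
have descriptions of size $O(d)$. For a fixed integer $\Gamma$, their number of vertices is of order $d^\Gamma$. By Theorem 2(i), some robust problems of size $O(d^4)$ on them require linear formulations with at least $c(\Gamma)d^{\Gamma-2}-1$ inequalities, where $c(\Gamma)>0$.

In contrast, Dai and Ho (2026, Propositions 2–5) list the edges of these sets, and there are $O(d^2)$ at each vertex. Hence (4) has polynomial size and is asymptotically optimal for every budget. No perturbation of $\Gamma$ and no vertex-by-vertex verification is needed.

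The hose polytope consists of the nonnegative $p\times p$ matrices whose row and column sums are at most one. The assignment polytope is one of its faces, and two permutation matrices that differ by one cycle are adjacent (Balinski and Russakoff, 1974). Thus $L\ge(p-1)!$, and no conservative scheme of polynomial size is asymptotically optimal on this family.

## 5. Multistage Problems and the Chamber Tree

Let $\xi=(\xi_1,\dots,\xi_P)$ be revealed over $P$ periods. Write $\xi_{[t]}=(\xi_1,\dots,\xi_t)$ and $\Xi^t=\{\xi_{[t]}:\xi\in\Xi\}$, and let $\pi$ delete the last block of a history. The robust feasible set $X$ now consists of all $x$ for which there are functions $y_t$ satisfying
$$
Tx+\sum_{t=1}^PW_t\,y_t(\xi_{[t]})\ge h(\xi)\qquad\forall\xi\in\Xi. \tag{7}
$$
When $\Xi$ couples the periods, its vertices no longer suffice as scenarios. We obtain the right scenarios by iterating the chamber construction of Billera and Sturmfels (1992). Forcier et al. (2024) use a related iteration in the decision space of stochastic programs.

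**Definition 2.** Let $\mathcal F_P$ be the set of nonempty faces of $\Xi$, including $\Xi$. For $t=P,\dots,2$, let $\mathcal F_{t-1}$ consist of all nonempty faces of all intersections of one or more sets $\pi\sigma$ with $\sigma\in\mathcal F_t$. The *chamber tree* has the empty history as its root. The children of a node $u$ at depth $t-1$ are the vertices of the polytopes $\sigma\cap\pi^{-1}(u)$ with $\sigma\in\mathcal F_t$. We denote the number of leaves by $\tau(\Xi)$.

For $P=1$, and for products of one polytope per period, $\tau(\Xi)=V(\Xi)$. The next theorem is proved in Appendix C.

**Theorem 5.** *(i) A point $x$ belongs to $X$ if and only if decisions can be assigned to the nodes of the chamber tree so that (7) holds at every leaf. In particular, $\operatorname{xc}(X)\le m\,\tau(\Xi)$.*

*(ii) For every fixed $P$ there is a polynomial $p$ with the following property. Let $\Xi$ have a rational description of encoding length at most $n$, let $f=p(n)$, and let $k\ge1$ satisfy $4f2^k\le\tau(\Xi)$. Then every two-stage recourse system of size $m$ on $[0,1]^k$ has the same robust feasible set as some system (7) of size $m+O(f^2)$ on $\Xi$.*

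*(iii) For fixed $P$ and this $f$, Theorem 2(i)–(ii) and Corollary 2 hold for (7) with $\tau$ in place of $V$.*

Simplices are the easiest two-stage sets. One more period can remove this advantage.

**Corollary 4.** *For $P=2$, there are simplices of dimension $2k+1$ and systems (7) on them, of size polynomial in $k$, with $\operatorname{xc}(X)\ge2^{k-o(k)}$.*

*Proof.* The simplices $S_1=\{u\ge0:e^\top u\le k\}$ and $S_2=\{u\le e:e^\top u\ge0\}$ in $\mathbb R^k$ intersect in $[0,1]^k$. Let
$$
\Xi=\operatorname{conv}\bigl(\{(u,0,0):u\in S_1\}\cup\{(u,u,1):u\in S_2\}\bigr)\subset\mathbb R^{2k+1},
$$
with the first $k$ coordinates revealed in period one. This set is full-dimensional and is the convex hull of $2k+2$ points, so it is a simplex. Two of its faces project onto $S_1$ and $S_2$. Hence $[0,1]^k\in\mathcal F_1$ and $\tau(\Xi)\ge2^k$. Apply Theorem 5(iii). ∎

## 6. Conclusion and Future Work

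For each of three models, a single count determines whether a polytope is tractable for all linear recourse systems. It is the number of vertices for two-stage robust problems, the largest number of edges at a vertex for sample robust problems, and the number of leaves of the chamber tree for multistage problems with a fixed horizon. When this count is superpolynomial, a compact formulation must exploit structure in the recourse problem.

Our lower bounds allow arbitrary recourse matrices, and the classification for restricted classes, such as network flows, remains open. We also do not treat a growing number of periods, where the nodes of the chamber tree may have long encodings. Finally, our constant $\kappa$ in Theorem 3 can be very large, and sharper values for specific supports would be useful.

## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 1

We use three devices.

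**Products at a vertex.** Let $C$ be a polytope with a description of size $f$. For variables $z$, $\lambda$ and $o$, consider
$$
0\le\lambda\le1,\qquad o\in\lambda C,\qquad z-o\in(1-\lambda)C. \tag{A.1}
$$
These are $O(f)$ linear constraints with auxiliary variables. For example, $o\in\lambda\Xi$ means that $o=\Pi\omega'$ and $G\omega'\ge\lambda g$ for some $\omega'$. This is also correct for $\lambda=0$, because $\Omega$ is bounded.

If $z\in C$, then $o=\lambda z$ satisfies (A.1). If $z$ is a vertex, there is no other solution. This is clear for $\lambda\in\{0,1\}$. Otherwise $z$ is a strict convex combination of the points $o/\lambda$ and $(z-o)/(1-\lambda)$ of $C$, so both equal $z$.

**Products with a bit.** If $p\in\{0,1\}$ and $s\in[-1,1]$, the inequalities of McCormick (1976),
$$
-p\le o\le p,\qquad p-1\le s-o\le1-p, \tag{A.2}
$$
have the unique solution $o=ps$.

**Circuits.** Conjunction is a product of bits, and negation is $p\mapsto1-p$. A Boolean circuit can therefore be encoded with $O(1)$ linear constraints per gate. On binary inputs, the unique solution consists of the values of the gates.

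**Lemma A.1.** *Let $k\ge1$, and let $\mathcal S\subseteq\{0,1\}^f$ satisfy $|\mathcal S|\ge4f2^k$. Some circuit with $O(f^2)$ gates maps $\mathcal S$ onto $\{0,1\}^k$.*

*Proof.* Choose $j$ with $2f\le2^j<4f$ and put $K=k+j$. Then $2^K\le|\mathcal S|\le2^f$. Fix $2^K$ elements of $\mathcal S$. Under a uniformly random linear map $\mathbb F_2^f\to\mathbb F_2^K$, the expected number of colliding pairs is $\binom{2^K}{2}2^{-K}<2^{K-1}$. Hence some linear map takes more than $2^{K-1}$ values on $\mathcal S$.

Write these values as pairs $(w,a)\in\mathbb F_2^k\times\mathbb F_2^j$. Let $\delta_a$ be the fraction of vectors $w$ that occur together with $a$. Then $\sum_a\delta_a\ge2^{j-1}\ge f$. Choose independent uniform vectors $r_a\in\mathbb F_2^k$ and output $w+r_a$. A given target is missed with probability
$$
\prod_a(1-\delta_a)\le\exp(-f).
$$
Since $2^k\exp(-f)<1$, some choice of the $r_a$ misses no target. The linear map and the table of the $r_a$ each take $O(f^2)$ gates. ∎

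*Proof of Theorem 1.* We build the system in three steps and analyze it at a vertex $\xi=v$.

*Step 1: selecting a vertex of $\Omega$.* Choose $\bar c$ taking distinct values at the vertices of $\Omega$. The set $\{\omega\in\Omega:\Pi\omega=v\}$ is a face of $\Omega$. Hence $\bar c$ has a unique minimizer $\omega(v)$ on it, and $\omega(v)$ is a vertex of $\Omega$. By duality, there are $\mu\ge0$ and $\nu$ such that
$$
G^\top\mu+\Pi^\top\nu=\bar c,\qquad \bar c^\top\omega(v)=g^\top\mu+\nu^\top v.
$$
Fix one such pair for each $v$, and let $\Lambda>0$ bound all the norms $\|\nu\|_\infty$. Impose
$$
G\omega\ge g,\quad\Pi\omega=\xi,\quad\mu\ge0,\quad G^\top\mu+\Pi^\top\nu=\bar c,\quad\bar c^\top\omega\le g^\top\mu+\sum_{i=1}^d\nu_i\xi_i.
$$
Here $\nu_i=\Lambda(2\lambda_i-1)$, and each product $\lambda_i\xi_i$ is supplied by a copy of (A.1) with $C=\Xi$ and $z=\xi$. At $\xi=v$ the products are exact. The constraints are then feasible, and weak duality forces $\omega=\omega(v)$.

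*Step 2: recording the active constraints.* Let $s_j=G_j\omega-g_j$, and let $\gamma$ be the smallest positive value of any $s_j$ at a vertex of $\Omega$. For each row $j$, introduce $\chi_j\in[0,1]$ and impose
$$
\chi_js_j=0,\qquad s_j\ge\gamma(1-\chi_j).
$$
The product $\chi_j\omega$ is supplied by (A.1) with $C=\Omega$, and it is exact because $\omega(v)$ is a vertex. The unique solution is $\chi_j=1$ if $s_j=0$ and $\chi_j=0$ otherwise. A vertex of $\Omega$ is determined by its active constraints, so distinct vertices $v$ give distinct vectors $\chi$.

*Step 3: compressing the record.* Apply Lemma A.1 to these $V(\Xi)$ vectors, padded to length $f$. Encode the resulting circuit with input $\chi$ and output $u$, and let $\varphi(v)$ be its output.

Each step uses $O(f^2)$ constraints and variables. For rational data, basic solutions have polynomial encoding length (Schrijver, 1998, Chapter 10). We may therefore take $\bar c=(1,R,R^2,\dots)$ with $\log R$ polynomially bounded, and choose $\Lambda$ and $\gamma$ of polynomial length. ∎

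### A.2 Proof of Theorem 2

We write $\operatorname{rk}_+$ and $\operatorname{rk}_{\rm psd}$ for nonnegative and positive semidefinite rank, and we use two known results.

**Fact 1** (Yannakakis, 1991; Gouveia et al., 2013; Fiorini et al., 2015). Let $X$ be a polytope. Let $x^j$ be finitely many points of $X$, and let $\ell_i$ be finitely many affine functions that are nonnegative on $X$. Then $M=(\ell_i(x^j))$ satisfies $\operatorname{rk}_+M\le\operatorname{xc}(X)+1$ and $\operatorname{rk}_{\rm psd}M\le\operatorname{sxc}(X)+1$.

**Fact 2** (Lee et al., 2015, Theorems 1.8 and 1.12; the latter is due to Grigoriev, 2001). For each odd $t\ge3$ there is $C_t>0$ with the following property. For $B\ge2t$, the matrix with entries $(t/2-\sum_{i\in I}z_i)^2-1/4$, indexed by $t$-element sets $I\subseteq[B]$ and vectors $z\in\{0,1\}^B$, has positive semidefinite rank at least $C_t(B/\log B)^{(t-1)/4}$.

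For the linear bound we need a matrix whose nonnegative rank is close to its number of rows. We use a lopsided form of unique disjointness, in the spirit of Lee et al. (2015, Section 7), and adapt the induction of Kaibel and Weltge (2015). For $a\in[B]^t$ and a tuple $Z=(Z_1,\dots,Z_t)$ of subsets of $[B]$, put $\langle a,Z\rangle=|\{i:a_i\in Z_i\}|$.

**Lemma A.2.** *The matrix with entries $(1-\langle a,Z\rangle)^2$ has nonnegative rank at least $(B/2)^t$.*

*Proof.* Call $(a,Z)$ *disjoint* if $\langle a,Z\rangle=0$. There are $(B2^{B-1})^t$ disjoint pairs, and their entries are positive. Call a set $\mathcal R$ of disjoint pairs *admissible* if $\langle a,\tilde Z\rangle\ne1$ for all $(a,Z),(\tilde a,\tilde Z)\in\mathcal R$. In a decomposition into nonnegative rank-one matrices, the disjoint pairs in the support of one term form an admissible set. It therefore suffices to prove that every admissible set has at most $2^{Bt}$ elements.

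We use induction on $t$, starting from the trivial case $t=0$. For $I\subseteq[B]$, let $\mathcal R_I$ be the set of pairs $(a',Z')$ of length $t-1$ such that
$$
\bigl((a',i),(Z',C)\bigr)\in\mathcal R\quad\text{for some }i\in I\text{ and }C\subseteq[B]\setminus I.
$$
For any two such extensions, the last coordinate contributes nothing to $\langle\cdot,\cdot\rangle$. Hence $\mathcal R_I$ is admissible.

Fix $(a',Z')$. Let $\Phi$ be the set of all its extensions $(i,C)$ in $\mathcal R$, and let $A$ be the set of their first components. By admissibility, every $C$ occurring in $\Phi$ is disjoint from $A$. Map $(i,C)\in\Phi$ to
$$
I=\{i\}\cup\bigl([B]\setminus(A\cup C)\bigr).
$$
Then $(a',Z')\in\mathcal R_I$. The map is injective, because $\{i\}=I\cap A$ and $C=[B]\setminus(A\cup I)$. Summing over $(a',Z')$ gives
$$
|\mathcal R|\le\sum_{I\subseteq[B]}|\mathcal R_I|\le2^B\,2^{B(t-1)}.\qquad∎
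$$

*Proof of Theorem 2.* Put $b=\lceil\log f\rceil$ and $B=2^b$, so that $f\le B<2f$. Let $t\ge1$ satisfy $4f2^{bt}\le V$. Since $V\le2^f$, we have $t\le f$.

Identify $\{0,1\}^{bt}$ with $[B]^t$. For $a\in[B]^t$, let $w(a)\in\{0,1\}^{tB}$ consist of $t$ blocks, where block $i$ is the unit vector with index $a_i$. Define
$$
X_t=\bigl\{x\in[-1,1]^{tB\times tB}:\ w(a)^\top x\,w(a)\ge0\ \ \forall a\in[B]^t\bigr\}.
$$
This is the robust feasible set of a recourse system of size $O(t^2B^2)$ on $[0,1]^{bt}$. Indeed, at a vertex $a$ of the cube, a circuit computes all bits $w_i(a)w_j(a)$. We impose the bounds on $x$, multiply these bits by $x_{ij}$ using (A.2), and require the sum to be nonnegative. By Corollary 1, $X_t$ is the robust feasible set of a system of size $O(f^4)$ on $\Xi$.

*(i)* The claim is trivial if $V<8f^2$. Otherwise, let $k$ be the largest integer with $4f2^k\le V$. Then $2^k>V/(8f)\ge f$, so $k\ge b$. Take $t=\lfloor k/b\rfloor$.

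Let $z\in\{0,1\}^{tB}$ be the indicator vector of a tuple $Z$, and set $x^Z=(e/t-z)(e/t-z)^\top$. Its entries lie in $[-1,1]$. Since $e^\top w(a)=t$,
$$
w(a)^\top x^Zw(a)=(1-\langle a,Z\rangle)^2.
$$
Thus $x^Z\in X_t$. Fact 1 and Lemma A.2 give
$$
\operatorname{xc}(X_t)+1\ge2^{(b-1)t}\ge2^{(k-b)(1-1/b)}\ge\frac1f\Bigl(\frac V{8f}\Bigr)^{1-1/b}\ge\frac{V^{1-1/\log f}}{8f^2}.
$$

*(ii)* The given $t$ satisfies $4f2^{bt}\le(2f)^{t+2}\le V$. Also $4^t\le V\le2^f$, so $B\ge2t$. For $z\in\{0,1\}^{tB}$, the matrix
$$
x^z=(e/2-z)(e/2-z)^\top-\frac{ee^\top}{4t^2}
$$
has entries in $[-1,1]$ and satisfies $w(a)^\top x^zw(a)=(t/2-z^\top w(a))^2-1/4$. This is nonnegative because $t$ is odd, so $x^z\in X_t$. Restrict to increasing tuples $a$ and to vectors $z$ with $t$ equal blocks. The resulting matrix is that of Fact 2, and Fact 1 gives the claim.

*(iii)* On $[0,1]^k$, encode a circuit that evaluates the formula, and let the cost be its output. The system is feasible at all vertices, and hence everywhere. Its cost at a vertex is the truth value of the formula. Apply Corollary 1. ∎

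**Remark A.1.** OpenAI (2026) shows that the matrix with entries $|M\cap\delta(U)|-1/2$ has positive semidefinite rank $2^{\Omega(p)}$. Here $M$ ranges over the perfect matchings of the complete graph on an even number $p$ of nodes, and $\delta(U)$ ranges over the cuts of odd node sets. A circuit with $O(p^2)$ gates maps $\{0,1\}^{p-1}$ onto these cuts. As above,
$$
\bigl\{x\in[0,1]^{\binom p2}:\ x(\delta(U))\ge1/2\text{ for all odd }U\bigr\}
$$
is then the robust feasible set of a system of size $O(f^2)$ on $\Xi$ whenever $4f2^{p-1}\le V$. Fact 1 gives the strengthening stated after Theorem 2.

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 3

We may assume that $\Xi$ is not a point. The main step expresses a neighborhood through nearby points of $\Xi$, with weights that are affine in the edge coordinates.

**Lemma B.1.** *There are $\kappa,\epsilon_0>0$, depending only on $\Xi$ and the norm, with the following property. Let $\hat\xi\in\Xi$, and let $v$ have weight at least $1/(d+1)$ in a representation of $\hat\xi$ as a convex combination of vertices. Let $E=[\eta_1,\dots,\eta_L]$ contain the edge directions at $v$, let $0<\epsilon\le\epsilon_0$, and put $A=\{\alpha\ge0:v+E\alpha\in U(\hat\xi,\epsilon)\}$. Then there are points $p_0,\dots,p_L\in U(\hat\xi,\kappa\epsilon)$ and affine functions $\beta_0,\dots,\beta_L$ such that, for all $\alpha\in A$,*
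$$
\beta_\ell(\alpha)\ge0,\qquad\sum_{\ell=0}^L\beta_\ell(\alpha)=1,\qquad\sum_{\ell=0}^L\beta_\ell(\alpha)p_\ell=v+E\alpha.
$$

*Proof.* Normalize the edge directions to unit length. Write $\Xi=\{\xi:s_j(\xi)\ge0\ \forall j\in[F]\}$, where the $s_j$ are affine and 1-Lipschitz. Let $\gamma$ be the smallest positive value of any $s_j$ at a vertex. Let $K\ge2$ be a constant to be chosen below, and put $\epsilon_0=\gamma/((d+2)K^F)$.

One of the $F+1$ intervals $(K^i\epsilon,K^{i+1}\epsilon]$, $i=0,\dots,F$, contains none of the numbers $s_j(\hat\xi)$. Let $r$ be its left endpoint, and put $I=\{j:s_j(\hat\xi)\le r\}$. For $j\notin I$ we have $s_j(\hat\xi)>Kr$. For $j\in I$ we have $s_j(v)\le(d+1)r<\gamma$, so $s_j(v)=0$. Consequently $\nabla s_j^\top\eta_\ell\ge0$ for all $j\in I$ and all $\ell$.

Let $J$ be the set of indices $\ell$ with $\nabla s_j^\top\eta_\ell=0$ for all $j\in I$. There are finitely many pairs $(v,I)$, so the constants $C_1,C_2,C_3$ below depend only on $\Xi$ and the norm. In particular, they do not depend on $K$. For $\alpha\in A$,
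$$
\sum_{\ell\notin J}\alpha_\ell\sum_{j\in I}\nabla s_j^\top\eta_\ell=\sum_{j\in I}s_j(v+E\alpha)\le2Fr.
$$
Each inner sum on the left is positive. Hence $\alpha_\ell\le C_1r$ for $\ell\notin J$.

Fix $\hat\alpha\in A$ with $v+E\hat\alpha=\hat\xi$. Then $\|E_J(\alpha_J-\hat\alpha_J)\|\le(1+LC_1)r$ on $A$. Using the pseudoinverse $E_J^\dagger$, define the affine map
$$
\delta(\alpha)=E_J^\dagger E_J(\alpha_J-\hat\alpha_J).
$$
It satisfies $E_J\delta(\alpha)=E_J(\alpha_J-\hat\alpha_J)$. Moreover, some $\rho=C_2r>0$ bounds, on $A$, all $|\delta_\ell(\alpha)|$ with $\ell\in J$ and all $\alpha_\ell$ with $\ell\notin J$. For $\ell\in[L]$, set
$$
p_0=v+E_J(\hat\alpha_J-\rho e),\qquad p_\ell=p_0+2L\rho\,\eta_\ell,\qquad
\beta_\ell(\alpha)=\frac1{2L\rho}\begin{cases}\delta_\ell(\alpha)+\rho,&\ell\in J,\\ \alpha_\ell,&\ell\notin J.\end{cases}
$$
Each of $\beta_1,\dots,\beta_L$ lies in $[0,1/L]$ on $A$. With $\beta_0=1-\sum_{\ell\ge1}\beta_\ell$, substitution gives the three asserted relations.

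Finally, $\|p_\ell-\hat\xi\|\le C_3r$ for $\ell=0,\dots,L$. Choose $K=\max\{2,C_3\}$. For $j\notin I$, we get $s_j(p_\ell)>Kr-C_3r\ge0$. For $j\in I$, we have $s_j(p_0)=0$ and $\nabla s_j^\top\eta_\ell\ge0$. Thus all $p_\ell$ lie in $\Xi$, and $\kappa=K^{F+1}$ suffices. ∎

*Proof of Theorem 3.* The first inequality in (5) holds because $A^i$ maps onto $U(\xi^i,\epsilon)$. A rule that is affine in $\xi$ is affine in $\alpha$, so $J^{\rm E}_{N,\epsilon}\le J^{\rm MP}_{N,\epsilon}$.

For the remaining inequality, apply Lemma B.1 to $\xi^i$. Let $\theta$ be any real number larger than the supremum of $Q(x,\cdot)$ on $U(\xi^i,\kappa\epsilon)$. Choose a feasible recourse decision $y_\ell$ at each $p_\ell$ with $q^\top y_\ell\le\theta$. The affine rule $\sum_\ell\beta_\ell(\alpha)y_\ell$ is feasible on $A^i$ and costs at most $\theta$. This proves (5).

We turn to convergence. By A2, the dual of the recourse problem is feasible. Hence $Q$ equals a maximum $\psi$ of finitely many affine functions on a polyhedron
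$$
D=\{(x,\xi):a_j^\top x+\ell_j(\xi)\ge0\ \ \forall j\},
$$
with each $\ell_j$ affine, and $Q=+\infty$ outside $D$. Let $\Sigma$ be the support of $\mathbb P$. Almost surely, the samples form a dense subset of $\Sigma$, and $N^{-1}\sum_i\psi(\cdot,\xi^i)$ converges to $\mathbb E[\psi(\cdot,\tilde\xi)]$ uniformly on compact sets. We work on this event.

*Upper bound.* Let $x^*$ be optimal for (3). Since $D$ is closed, $(x^*,\xi)\in D$ for all $\xi\in\Sigma$. Take $\bar x\in X$ and $\lambda\in(0,1)$, and put $x_\lambda=(1-\lambda)x^*+\lambda\bar x$.

If $a_j^\top x^*\ge a_j^\top\bar x$, then $a_j^\top x_\lambda\ge a_j^\top\bar x$, so $x_\lambda$ satisfies constraint $j$ on all of $\Xi$. Otherwise $a_j^\top x_\lambda>a_j^\top x^*$, so $x_\lambda$ satisfies it on $\Sigma$ with a uniform positive slack. Hence $x_\lambda$ is feasible on every $U(\xi^i,\kappa\epsilon_N)$ for large $N$. By (5) and the Lipschitz continuity of $\psi$,
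$$
\limsup_N\ \inf_xJ^{\rm E}_{N,\epsilon_N}(x)\le c^\top x_\lambda+\mathbb E[\psi(x_\lambda,\tilde\xi)].
$$
The right-hand side tends to $v^*$ as $\lambda\to0$.

*Lower bound.* Let $J_N=J^{\rm SRO}_{N,0}$ be the sample average objective. It is convex and at most $J^{\rm E}_{N,\epsilon_N}$. Consider any sequence with $\limsup_NJ_N(x_N)\le v^*$.

If a subsequence converges to $x$, then $(x,\xi^i)\in D$ for every $i$, and hence $(x,\xi)\in D$ on $\Sigma$. Along this subsequence, $J_N(x_N)$ tends to the objective of (3) at $x$. Thus $x$ is optimal.

Suppose that the sequence is unbounded, and let $R$ exceed the diameter of the optimal set. Along a subsequence, take the point of the segment $[x^*,x_N]$ at distance $R$ from $x^*$. By convexity, these points satisfy the same bound on the limit superior. They therefore accumulate at an optimal solution at distance $R$ from $x^*$, which is impossible. So $(x_N)$ is bounded and $J_N(x_N)\to v^*$.

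Apply this to points satisfying
$$
J^{\rm E}_{N,\epsilon_N}(x_N)\le\max\Bigl\{\inf_xJ^{\rm E}_{N,\epsilon_N}(x),\ v^*-1\Bigr\}+\frac1N.
$$
This gives convergence of the values. Exact minimizers satisfy the same inequality, so their accumulation points are optimal. ∎

### B.2 Proof of Theorem 4

The bounds are trivial unless $\dim\Xi\ge2$. Choose $a$ such that $a^\top(v-\zeta_0)>1$ for every vertex $v\ne\zeta_0$. The vertex figure
$$
\Xi'=\{\eta:\ \zeta_0+\eta\in\Xi,\ a^\top\eta=1\}
$$
has $L$ vertices, and it generates the tangent cone at $\zeta_0$. After eliminating one coordinate, it has a description of size $f$. Take the recourse system on $\Xi'$ given by Theorem 2(i), or by Theorem 2(ii) for the semidefinite bound. Write it as
$$
Wy+H'\eta\ge b'(x),
$$
with $b'$ affine. Its robust feasible set $X$ is a polytope.

Define the affine maps $H(x)=H'-b'(x)a^\top$ and $b(x)=H(x)\zeta_0$. At $\xi=\zeta_0+\rho\eta$, with $\eta\in\Xi'$ and $\rho\ge0$, the system
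$$
Wy+H(x)\xi\ge b(x) \tag{B.1}
$$
reads $Wy+\rho\,(H'\eta-b'(x))\ge0$. By homogeneity, (B.1) is feasible on all of $\Xi$ if $x\in X$. If $x\notin X$, it is infeasible somewhere in $U(\zeta_0,\epsilon)$ for every $\epsilon>0$.

We regard $x$ as a parameter indexing instances of (3). Each instance has recourse system (B.1), zero costs, and the point mass at $\zeta_0$ as its distribution. Its only first-stage variable is fixed to zero by two extra rows, which we append to $W$, $H(x)$ and $b(x)$ as zero rows. For $x\in X$, the instance satisfies A2, A3 and A4a, with $v^*=0$.

Consider the convex set
$$
X_N=\{x:\ \exists\theta\text{ such that }(b(x),H(x),\theta)\in S(W,0,\zeta_0,\epsilon_N)\}.
$$
Since the scheme is conservative, $X_N\subseteq X$. Since it is asymptotically optimal, (6) is eventually feasible for each instance with $x\in X$. Hence, for all large $N$, the set $X_N$ contains the finitely many vertices of $X$, and $X_N=X$. A linear or semidefinite formulation of $S(W,0,\zeta_0,\epsilon_N)$ therefore gives a formulation of $X$ of the same size. The bounds follow from Theorem 2. ∎

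## Appendix C. Proofs for Section 5

Each $\mathcal F_t$ is finite, contains $\Xi^t$, and is closed under taking nonempty faces and nonempty intersections. For $w\in\Xi^t$, let $\sigma(w)$ be its smallest member containing $w$.

### C.1 Proof of Theorem 5(i)

Define $\mathcal R_P=\{(\xi,s):\xi\in\Xi,\ s\ge h(\xi)\}$. For $u\in\Xi^{t-1}$, let $(u,s)\in\mathcal R_{t-1}$ if, for every $w\in\Xi^t$ with $\pi w=u$, there is $y$ with $(w,s+W_ty)\in\mathcal R_t$. Then $x\in X$ if and only if $(\varnothing,Tx)\in\mathcal R_0$, where $\varnothing$ is the empty history.

**Lemma C.1.** *Let $t\ge1$, and let $w=\sum_i\lambda_iw^i\in\Xi^t$ be a convex combination of points $w^i\in\sigma(w)$. If $(w^i,s^i)\in\mathcal R_t$ for all $i$, then $(w,\sum_i\lambda_is^i)\in\mathcal R_t$.*

*Proof.* For $t=P$, the set $\mathcal R_P$ is convex. Assume the statement for some $t\ge2$. Let $u=\sum_i\lambda_iu^i$, where $u^i\in\sigma(u)$ and $(u^i,s^i)\in\mathcal R_{t-1}$. Fix $w\in\Xi^t$ with $\pi w=u$.

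Let $p$ be a vertex of $\sigma(w)\cap\pi^{-1}(u)$, and let $\phi$ be the face of $\sigma(w)$ containing $p$ in its relative interior. The map $\pi$ is injective on $\phi$, since otherwise $p$ could be moved in two opposite directions within the slice. The set $\pi\phi$ belongs to $\mathcal F_{t-1}$ and contains $u$, so it contains $\sigma(u)$. Hence each $u^i$ has a preimage $p^i\in\phi$, and injectivity gives $p=\sum_i\lambda_ip^i$.

The point $w$ is a convex combination of such vertices $p$. Combining their decompositions gives $w=\sum_i\lambda_iw^i$ with $w^i\in\sigma(w)$ and $\pi w^i=u^i$. Choose $y^i$ with $(w^i,s^i+W_ty^i)\in\mathcal R_t$. By the induction hypothesis,
$$
\Bigl(w,\ \sum_i\lambda_is^i+W_t\sum_i\lambda_iy^i\Bigr)\in\mathcal R_t.
$$
Since $w$ was arbitrary, $(u,\sum_i\lambda_is^i)\in\mathcal R_{t-1}$. ∎

*Proof of Theorem 5(i).* A feasible policy restricts to a solution on the tree. Conversely, let $(y_w)$ be a solution on the tree. Put $s_\varnothing=Tx$, and $s_w=s_u+W_ty_w$ for a child $w$ of $u$ at depth $t$. We show by backward induction that $(w,s_w)\in\mathcal R_t$ for every node $w$ at depth $t$.

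This holds at the leaves. Let $u$ be a node at depth $t-1$, and let $w\in\Xi^t$ satisfy $\pi w=u$. Write $w=\sum_i\lambda_iw^i$ as a convex combination of the vertices of $\sigma(w)\cap\pi^{-1}(u)$. These are children of $u$. Lemma C.1 gives $(w,s_u+W_t\sum_i\lambda_iy_{w^i})\in\mathcal R_t$. Hence $(u,s_u)\in\mathcal R_{t-1}$, and the statement at the root gives $x\in X$. ∎

### C.2 Proof of Theorem 5(ii) and (iii)

We first extend (A.1) to the nodes of the tree. Let $\lambda\in[0,1]$ be a decision of period $t$. Let $o=(o_1,\dots,o_P)$, where $o_j$ is a decision of period $\max\{j,t\}$, and impose
$$
o\in\lambda\Xi,\qquad\xi-o\in(1-\lambda)\Xi. \tag{C.1}
$$
The auxiliary variables that describe these memberships belong to period $P$. The choice $o=\lambda\xi$ is nonanticipative and feasible.

**Lemma C.2.** *Suppose that a nonanticipative policy satisfies (C.1) on all of $\Xi$. Let $w$ be a node at depth $t$ with parent $u$. If $o_{[t-1]}=\lambda u$ at the history $w$, then $o_{[t]}=\lambda w$ at that history.*

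*Proof.* The claim is immediate for $\lambda\in\{0,1\}$. Otherwise, for each $\xi\in\Xi$ extending $w$, define the points $\xi^+=o/\lambda$ and $\xi^-=(\xi-o)/(1-\lambda)$ of $\Xi$. Then $\xi=\lambda\xi^++(1-\lambda)\xi^-$. For $j\ge t$, the histories $\xi^\pm_{[j]}$ depend only on $\xi_{[j]}$.

We claim, for $j=P,\dots,t$ and every such $\xi$, that each member of $\mathcal F_j$ containing $\xi_{[j]}$ also contains both $\xi^\pm_{[j]}$. For $j=P$, this is the defining property of a face.

Assume the claim for some $j>t$, and let $\xi_{[j-1]}\in\pi\sigma$ with $\sigma\in\mathcal F_j$. Choose $\bar\xi\in\Xi$ with $\bar\xi_{[j-1]}=\xi_{[j-1]}$ and $\bar\xi_{[j]}\in\sigma$. Then $\bar\xi^\pm_{[j]}\in\sigma$. Nonanticipativity gives $\xi^\pm_{[j-1]}=\bar\xi^\pm_{[j-1]}\in\pi\sigma$. The property passes to intersections of such sets and then to their faces. This proves the claim.

The node $w$ is a vertex of some slice $\sigma\cap\pi^{-1}(u)$. By the claim and the hypothesis on $o_{[t-1]}$, both $\xi^\pm_{[t]}$ lie in this slice. They therefore equal $w$. ∎

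*Proof of Theorem 5(ii).* Shift and rescale the coordinates so that $\Xi\subset[0,1)^d$.

All nodes of the tree have polynomial encoding length. Indeed, for a polytope in $\mathbb R^d$, the encoding length needed for a single vertex and that needed for a single defining inequality differ by a factor of at most $4d^2$ (Schrijver, 1998, Theorem 10.2). Coordinate projections do not increase the first quantity, and intersections and faces do not increase the second. Each node arises from $O(P)$ rounds of these operations and of slicing at an earlier node. Since $P$ is fixed, all coordinates of nodes have denominators at most $2^\ell$, with $\ell$ polynomial in $n$.

Put $D=2\ell+1$ and $\gamma=2^{-D-\ell}$. The first $D$ binary digits of such a coordinate determine it, since distinct fractions with denominators at most $2^\ell$ differ by at least $2^{-2\ell}$. Continued fractions recover its numerator and denominator in polynomial time, and hence by a polynomial-size circuit (Schrijver, 1998, Section 6.1).

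We add constraints period by period. They will force every policy that is feasible on $\Xi$ to compute, at each node, the first $D$ digits, the numerator and the denominator of every revealed coordinate. Suppose that this has been arranged before period $t$.

*Products.* For a decision $\lambda\in[0,1]$ of period $t$, impose (C.1). For each earlier coordinate $i$, with computed numerator $a_i$ and denominator $b_i$, also impose $b_io_i=a_i\lambda$. The binary digits of $a_i$ and $b_i$ are available, so (A.2) expresses this equation linearly. At a node $w$ with parent $u$, these equations force $o_{[t-1]}=\lambda u$. By Lemma C.2, the products of $\lambda$ with all coordinates of $w$ are then exact.

*Digits.* Let $z$ be a coordinate revealed in period $t$. For $j=1,\dots,D$, introduce a decision $\chi_j\in[0,1]$ of period $t$, put $\theta_j=\sum_{i<j}2^{-i}\chi_i+2^{-j}$, and impose
$$
\chi_j(z-\theta_j)\ge0,\qquad(1-\chi_j)(\theta_j-\gamma-z)\ge0.
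$$
The product $\chi_jz$ is supplied as above. The products $\chi_i\chi_j$ with $i<j$ are supplied by (A.2).

Suppose that the earlier digits are correct at a node. If $z\ge\theta_j$, the unique solution is $\chi_j=1$. If $z<\theta_j$, then $z\le\theta_j-\gamma$, and the unique solution is $\chi_j=0$. Thus all $D$ digits are correct. We append the circuit that recovers the numerator and denominator, which completes period $t$.

After period $P$, distinct leaves carry distinct strings of $dD$ bits. Choose the polynomial $p$ so that $f=p(n)$ exceeds both $dD$ and the size of the system built so far. By Lemma A.1, a circuit with $O(f^2)$ gates maps these strings onto $\{0,1\}^k$. In period $P$, append this circuit and the given two-stage system, with the output of the circuit as its uncertain parameter.

If $x$ is feasible for the resulting multistage system, then the leaves supply feasible recourse at every vertex of the cube. Conversely, suppose that $x$ is feasible on the cube. The correct digits and exact products, together with the recourse decisions at the vertices of the cube, form a solution on the chamber tree. By part (i), $x$ is feasible on all of $\Xi$. The two robust feasible sets coincide. ∎

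*Proof of Theorem 5(iii).* The proofs of Theorem 2(i)–(ii) and Corollary 2 use $\Xi$ only through the transfer of robust feasible sets from the cube, the bound $V\le2^f$, the vertex formulation, and the polynomial encoding length of the vertices and added constraints. Part (ii) and its proof supply the transfer, the bound $\tau(\Xi)\le2^{dD}\le2^f$, and the encoding lengths. Part (i) replaces the vertex formulation. ∎
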